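\documentclass[conference,letterpaper,onecolumn]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\Aut}{Aut}
\newcommand{\F}{\mathbb F_2}
\newcommand{\E}{\mathbb E}
\newcommand{\C}{\mathcal C}
\newcommand{\I}{\mathcal I}
\newcommand{\U}{\mathcal U}
\newcommand{\eps}{\varepsilon}

\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lm}{Lemma}
\newtheorem{ex}{Example}

\begin{document}

\title{Polar-Like Codes Can Have Many Automorphisms, but Not for Free}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Permutation decoding needs automorphisms that the successive cancellation (SC) decoder does not absorb. Ivanov and Urbanke showed that Ar\i kan's polar code of rate equal to capacity has few affine automorphisms of this kind. This leaves open what can be gained by changing the code.

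We determine the cost in rate of such an automorphism, up to a constant factor, on every nontrivial binary memoryless symmetric channel. Let $J_\ell$ be the average of $I(1-I)$ over the capacities $I$ of the synthetic channels at level $\ell$. If a linear code of length $n=2^m$ has one affine automorphism that first alters the SC recursion at level $\ell$, then reliable permutation list decoding requires a gap to capacity $\Omega(J_\ell)$, unless the number of paths is exponential in $2^{m-\ell}$. Conversely, for $m-\ell\ge 64\log_2 m$, a gap $O(J_\ell)$ suffices for an SC-decodable code with $2^{(1/2-o(1))(m-\ell)^2}$ affine automorphisms that correct pairwise different sets of erasure patterns. This exponent is optimal. The lower bound comes from a rigidity theorem for arbitrary permutations: the same linear codes can achieve capacity under SC decoding in two coordinate orders if and only if the two decoding trees agree almost everywhere at every fixed level. Finally, at any fixed rate between zero and capacity, the least number of diagonal blocks in a block lower-triangular group of automorphisms of an SC-decodable linear code is $\log^* n+O(1)$.
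\end{abstract}

\section{Introduction}

Polar codes achieve capacity under successive cancellation (SC) decoding \cite{arikan}. At practical lengths they are decoded with a list \cite{talvardy}, whose paths have to be sorted. Permutation decoding replaces the list by independent decoders, each working on a copy of the received vector permuted by an automorphism of the code \cite{aerm}.

This helps only if the automorphisms change the behavior of the decoder. The lower-triangular affine maps, which preserve every polar code \cite{bardet}, do not \cite{aerm}. Ivanov and Urbanke showed that for the polar code of rate equal to capacity, the diagonal blocks of the affine automorphism group cannot grow with the length \cite{source}. Designers therefore modify the code to make it more symmetric \cite{pillet,shabunov,ratecomp,nested}, and accept a weaker SC decoder in return. The question behind these works is how much has to be given up. An answer must cover all codes, including those with dynamic frozen bits or an outer CRC.

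In this paper, we answer it in terms of the gap to capacity. We first show that a linear code close to capacity has essentially one coordinate order in which SC list decoding can work (Theorem~\ref{thm:rigid}). No structure is assumed on the code or on the permutation relating two orders. It follows that an affine automorphism which first changes level $\ell$ of the recursion costs a rate of the order of the fraction of unpolarized channels at that level, unless the number of paths is exponential in the remaining length $2^{m-\ell}$ (Theorem~\ref{thm:price}). For translation-invariant codes, the same holds for non-affine automorphisms.

We then show that this bound is tight up to a constant factor at all levels except possibly the last $64\log m$. Moreover, the rate that pays for one automorphism at level $\ell$ also pays, up to a constant factor, for the full affine group on almost all later variables (Theorem~\ref{thm:constr}). This gives the leading term of the trade-off between the gap to capacity and the logarithm of the number of inequivalent affine automorphisms (Corollary~\ref{cor:count}). In particular, the scarcity found in \cite{source} can be removed at any fixed rate below capacity. There, $\log^*n+O(1)$ diagonal blocks are necessary and sufficient under SC decoding (Theorem~\ref{thm:logstar}).

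As in \cite{source}, an automorphism counts as useful when it changes the set of correctable noise patterns. We do not estimate the resulting gain in error probability, and our constants are not intended for short codes.

\section{Background}

\subsection{Channel polarization}

Throughout, $W$ is a binary memoryless symmetric (BMS) channel with capacity $0<I(W)<1$, and $n=2^m$. Logarithms and entropies are in base two unless stated otherwise, and $\log^*x$ is the number of applications of $\log$ needed to bring $x$ to at most one. The letters $c$ and $K$ denote positive constants that depend only on $W$ and may change between occurrences.

For a word $a\in\{-,+\}^\ell$, the channel $W^a$ is obtained by applying Ar\i kan's transformations from left to right. Any BMS channel $V$ with capacity $I$ and Bhattacharyya parameter $Z$ satisfies \cite{arikan,korada,srcpol,hau}
\begin{gather}
Z(V^+)=Z^2,\qquad Z\sqrt{2-Z^2}\le Z(V^-)\le 2Z-Z^2, \label{eq:Z}\\
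Z^2\le 1-I\le Z, \label{eq:IZ}\\
I(V^\pm)=I\pm\Delta,\qquad 0\le\Delta\le I(1-I). \label{eq:I}
\end{gather}
By Mrs.\ Gerber's lemma, $\Delta$ is bounded away from zero when $I$ is bounded away from $0$ and $1$. For any threshold between $2^{-2^{m/3}}$ and $1/2$, the fraction of words $a$ of length $m$ with $Z(V^a)$ below the threshold tends to $I(V)$ \cite{arikan,telatar}.

Our bounds are expressed through
\[
J(V)=I(V)(1-I(V)),\qquad J_\ell=2^{-\ell}\sum_{a\in\{-,+\}^\ell}J(W^a).
\]
This sequence decays exponentially \cite{hau}. If $J_\ell=2^{-\ell/\mu+o(\ell)}$, then $\mu$ is called the scaling exponent; numerically, $\mu\approx3.627$ for the erasure channel. Our theorems do not assume that $\mu$ exists.

\subsection{Decoding trees}

We index the coordinates by the points $(x_0,\dots,x_{m-1})$ of $\Omega=\F^m$. A \emph{decoding tree} $T$ consists of a partition of $\Omega$ into sets of size $2^\ell$, called \emph{$\ell$-cells}, for each $0\le\ell\le m$. Every $(\ell+1)$-cell is the union of two $\ell$-cells, which are its \emph{halves} and are \emph{siblings} of each other. In the standard tree $T_0$, the $\ell$-cells are the cosets of $E_\ell=\Span(e_0,\dots,e_{\ell-1})$, so the recursion starts with $x_0$. Every tree is of the form $\pi T_0$ for a permutation $\pi$ of $\Omega$.

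Order the halves $v_0,v_1$ of every cell $v$. For an $\ell$-cell $v$ and $a\in\{-,+\}^\ell$, define a linear functional $\xi_v^a$ on $\F^\Omega$ as follows. For a single point, it is the coordinate at that point, and
\[
\xi_v^{a-}=\xi_{v_0}^a+\xi_{v_1}^a,\qquad \xi_v^{a+}=\xi_{v_0}^a .
\]
For fixed $v$, these form a basis of the functionals supported on $v$. Order words of equal length lexicographically, with $-$ before $+$. Put
\[
F_{<a}(v)=\Span\{\xi_v^b:b<a\},\qquad F_{<a}=\bigoplus_{\ell\text{-cells }v}F_{<a}(v),
\]
and define $F_{\le a}$ likewise. Then $F_{<a-}=F_{<a}$, $F_{\le a+}=F_{\le a}$, and
\begin{equation}\label{eq:half}
F_{\le a-}=F_{<a+}=F_{<a}+\Span\{\xi_v^a+\xi_w^a: v,w\text{ sibling $\ell$-cells}\}.
\end{equation}
By induction on $\ell$, neither $F_{<a}(v)$ nor the class of $\xi_v^a$ modulo $F_{<a}(v)$ depends on the ordering of the halves. Hence all these spaces are determined by $T$. For a space $A$ of functionals and a vector $X$, we write $X_A$ for the values of the elements of $A$ on $X$, and $A^\perp=\{X:X_A=0\}$.

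\subsection{Monomial codes and automorphism groups}

In $T_0$, order the halves of an $(\ell+1)$-cell by the value of $x_\ell$. If a vector is viewed as a Boolean function, then $\xi_\Omega^a$ returns its coefficient of $\prod_{i:a_i=-}x_i$. The \emph{monomial code} with information set $\I\subseteq\{-,+\}^m$ is defined by $\xi_\Omega^a=0$ for all $a\notin\I$.

An \emph{upgrade} of a word either replaces a minus by a plus or exchanges a minus with a later plus. Upgrades do not increase $Z(W^a)$ \cite{bardet,schurch}. A monomial code is \emph{decreasing} if $\I$ is closed under upgrades.

Let $\Aut(\C)$ be the group of permutations of $\Omega$ that preserve a code $\C$. Split $x_0,\dots,x_{m-1}$ into consecutive blocks. The \emph{block lower-triangular affine} (BLTA) group consists of the invertible affine maps in which the image of each variable involves only its own and later blocks. Its matrices are block lower-triangular when the variables are listed in reverse order. Blocks of size one give the group LTA of affine maps that fix $T_0$. Decreasing monomial codes are invariant under LTA \cite{bardet}, and a BLTA group is generated by LTA and the permutations of variables within blocks.

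If $\pi T_0\ne T_0$, the \emph{level} of $\pi$ is the least $\ell$ such that $\pi$ does not permute the standard $(\ell+1)$-cells. For instance, the exchange of $x_\ell$ and $x_{\ell+1}$ has level $\ell$.

\subsection{List and permutation decoding}

Any linear code $\C\subseteq\F^\Omega$ can be decoded along any tree \cite{subcodes}. The bits $\xi_\Omega^a$ are processed in lexicographic order. A bit is frozen if on $\C$ it is a function of the earlier bits, and is an information bit otherwise. The list decoder extends its prefixes by one bit and keeps at most $L$ of them. It ranks a prefix by the sum of $W^n(y|X)$ over all $X\in\F^\Omega$ with that prefix, and breaks ties uniformly at random. SC decoding is the case $L=1$. Its error probability is at most the sum of $Z(W^a)$ over the information bits \cite{arikan,subcodes}.

The decoder depends only on the spaces $F_{\le a}$, hence only on the tree. Decoding a permuted vector amounts to decoding along a permuted tree. In particular, an automorphism that fixes $T_0$ is absorbed.

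\begin{defn}
Let $\Lambda\ge1$. A tree is \emph{$\Lambda$-admissible} for $\C$ if, for some list size $L$, a uniformly chosen codeword sent over $W$ belongs to the final list of the decoder along this tree with probability at least $L2^{-\Lambda}$.
\end{defn}

All trees $\pi T_0$ with $\pi\in\Aut(\C)$ have the same success probability. Suppose that a permutation decoder with $P$ automorphisms and list size $L$ has error probability at most $1/2$. By the union bound, all these trees are $\log(2PL)$-admissible. Choosing affine automorphisms adaptively is covered as well, since there are fewer than $2^{m^2+m}$ of them in total.

\section{Useful automorphisms cannot be free}

\subsection{Known restrictions on the automorphisms}

The affine automorphisms of a decreasing monomial code form a BLTA group \cite{autpolar,li}, and Ye et al.\ determined which of them SC decoding absorbs \cite{ye}. Non-affine automorphisms were studied by Ma and Yan \cite{mayan}. These results do not involve the channel.

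The closest works to ours are two papers by Ivanov and Urbanke. In \cite{efficiency}, they compare the rate of the first derivative code with $I(W^-)$. They deduce that, near capacity, exponentially large lists are needed if the code is symmetric in a growing number of the variables decoded first. In \cite{source}, they apply this comparison inside the recursion of the polar code of rate exactly $I(W)$. We also compare rates with capacities, but we do so along two trees at once. This is what lets us treat a single permutation and an arbitrary linear code. The theorem of \cite{source} assumes no decodability, and it is neither used nor implied here.

\subsection{New restrictions for all linear codes}

\begin{defn}
A cell of $T$ is \emph{common} to $T$ and $T'$ if it and all cells of $T$ inside it are cells of $T'$. A \emph{break} is a cell of $T$ that is not common, although both its halves are. Let $N_\ell(T,T')$ be the number of $(\ell+1)$-cells that are breaks.
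\end{defn}

\begin{thm}[Admissible trees almost coincide]\label{thm:rigid}
Let $\C$ be a linear code of length $2^m$ and rate at least $I(W)-\eps$, where $\eps\ge0$. If $T$ and $T'$ are $\Lambda$-admissible for $\C$, then for $0\le\ell<m$
\begin{equation}\label{eq:main}
N_\ell(T,T')\le K\left(\frac{\eps}{J_\ell}\,2^{m-\ell}+\sqrt{\Lambda2^{m-\ell}}\right).
\end{equation}
Moreover, for every $\ell$, at most $K(\eps n+\sqrt{\Lambda n})$ of the $\ell$-cells of $T$ are not common.
\end{thm}

\begin{thm}[The price of one automorphism]\label{thm:price}
Let $\C$ be a linear code of length $2^m$ for which $T_0$ is $\Lambda$-admissible. Let $\pi\in\Aut(\C)$ have level $\ell$, where $2^{m-\ell}\ge K\Lambda$. If $\pi$ is affine, or if $\C$ is invariant under all translations of $\Omega$, then the rate of $\C$ is at most $I(W)-cJ_\ell$.
\end{thm}

Some assumption on $\pi$ or $\C$ is needed here, because invariance under a transposition of two coordinates can always be obtained by giving up one dimension. For arbitrary coordinate orders, we get the following criterion.

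\begin{cor}[Orders that share a capacity-achieving code]\label{cor:iff}
For two sequences of trees, one pair for each length $2^m$, the following are equivalent.
\begin{enumerate}
\item[(a)] Both are $o(n)$-admissible for one sequence of linear codes with rates tending to $I(W)$.
\item[(b)] For every fixed $\ell$, the fraction of common $\ell$-cells tends to one.
\item[(c)] One sequence of linear codes with rates tending to $I(W)$ has vanishing SC error probability along both.
\end{enumerate}
\end{cor}

The proof of Theorem~\ref{thm:rigid} reveals a codeword by alternating between the two decoders. Lemma~\ref{lm:local} bounds the number of information bits revealed in each step. Lemma~\ref{lm:triple} shows that every break wastes a constant amount of capacity on every unpolarized channel. We begin by counting these channels, with a potential-function argument in the spirit of \cite{hau}. Put
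\[
\zeta(V)=Z(V)(1-Z(V)^2),\qquad \lambda(V)=-\log\zeta(V)>1 .
\]
From \eqref{eq:IZ} we get
\begin{equation}\label{eq:Jzeta}
\zeta(V)^2/2\le J(V)\le\zeta(V).
\end{equation}

\begin{lm}\label{lm:pol}
There are constants $\rho<1$, $K_1$ and $\lambda_0$, depending only on $W$, such that for every $\ell\ge0$:
\begin{enumerate}
\item[(i)] $\frac34J_\ell\le J_{\ell+1}\le\rho J_\ell$;
\item[(ii)] $G_\ell:=2^{-\ell}\sum_{a\in\{-,+\}^\ell}\lambda(W^a)^{-2}\le K_1J_\ell$;
\item[(iii)] the set $\U_\ell=\{a\in\{-,+\}^\ell:\lambda(W^a)\le\lambda_0\}$ has at least $2^\ell J_\ell$ elements;
\item[(iv)] for $0\le t\le\ell$, the number $M_t$ of distinct prefixes of length $t$ of words in $\U_\ell$ satisfies
\[
M_t\le K_1(\lambda_0+\ell-t)^2(2/3)^{\ell-t}\,2^\ell J_\ell .
\]
\end{enumerate}
\end{lm}

\begin{proof}
By \eqref{eq:I}, the average of $J(V^-)$ and $J(V^+)$ is $J(V)-\Delta^2$, and $\Delta^2\le J(V)^2\le J(V)/4$. This gives the first inequality in (i).

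By \eqref{eq:Z}, we have $\zeta(V^+)\le2Z\zeta(V)$ and $\zeta(V^-)\le2(1-Z^2)\zeta(V)$. The larger of $Z$ and $1-Z^2$ is at least $1/2$, so the smaller is at most $2\zeta(V)$. Hence both values $\lambda(V^\pm)$ are at least $\lambda(V)-1$, and one of them is at least $2\lambda(V)-2$. If $\lambda(V)\ge20$, the average of $\lambda(V^\pm)^{-2}$ is therefore at most $\frac58(\lambda(V)-1)^{-2}\le0.7\lambda(V)^{-2}$. Otherwise it is at most $1\le2^{41}J(V)$, by \eqref{eq:Jzeta}. Thus $G_{\ell+1}\le0.7G_\ell+2^{41}J_\ell$, and
\[
\frac{G_{\ell+1}}{J_{\ell+1}}\le\frac{14}{15}\cdot\frac{G_\ell}{J_\ell}+2^{42}.
\]
This proves (ii).

Choose $\lambda_0$ so that $2^{-\lambda}\le\lambda^{-2}/(2K_1)$ for $\lambda>\lambda_0$. By \eqref{eq:Jzeta} and (ii), the words outside $\U_\ell$ contribute at most half of $J_\ell$. Since $J\le1/4$, (iii) follows. On $\U_\ell$ we have $J\ge2^{-2\lambda_0-1}$, hence $\Delta\ge c$. Therefore $J_\ell-J_{\ell+1}\ge cJ_\ell$, which completes (i).

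Finally, a prefix $b$ counted by $M_t$ has $\lambda(W^b)\le\lambda_0+\ell-t$. By (ii), $M_t\le K_1(\lambda_0+\ell-t)^22^tJ_t$, and by (i), $J_t\le(4/3)^{\ell-t}J_\ell$.
\end{proof}

Next we need a Fano inequality that remains useful when the success probability is very small. The method of proof is due to Liu, van Handel and Verd\'u \cite{lhv}.

\begin{lm}\label{lm:fano}
Let a uniformly chosen word of a linear code of length $N$ be sent over a BMS channel. If some decoder recovers it with probability at least $2^{-\Lambda}$, where $\Lambda>0$, then its entropy given the output is at most $3\sqrt{\Lambda N}$.
\end{lm}

\begin{proof}
We may assume $\Lambda<N$. Put $\theta=\sqrt{\Lambda/N}$. A BMS channel is equivalent to a mixture of binary symmetric channels. Thus the receiver learns i.i.d.\ crossover probabilities $p=(p_1,\dots,p_N)$ and the sum of the codeword and a noise vector $e$ with the corresponding product law $P_p$. An optimal decoder succeeds exactly when $e\in S_p$, where $S_p$ contains one most likely vector from each coset of the code. Let $\Psi(p)$ be the entropy under $P_p$, in nats, of $e$ given its coset. We have to bound $\E\Psi(p)$.

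Let $Q$ be the averaging operator that resamples each coordinate independently with probability $\theta$. Reverse hypercontractivity \cite{mos} states that on any finite product probability space, $\E\ln Qf\ge\theta^{-1}\ln\E f^\theta$ for all $f\ge0$. Take for $f$ the indicator of $S_p$. Then
\[
Qf(e)\le\sum_{u\in\F^N}\theta^{\wt(u)}f(e+u),
\]
so the sum of $Qf$ over any coset is at most $(1+\theta)^N$. Gibbs' inequality on each coset gives
\[
\Psi(p)\le N\ln(1+\theta)-\E_{P_p}\ln Qf\le\theta N-\theta^{-1}\ln P_p(S_p).
\]
The value $\Psi(p)$ is also the entropy of the codeword given the output. Discarding the $j$-th output increases this entropy by an amount between $0$ and $\ln2$, and makes it independent of $p_j$. So changing $p_j$ changes $\Psi$ by less than one. The bounded differences inequality \cite{mcdiarmid} gives $\E e^{-\theta\Psi}\le e^{-\theta\E\Psi+\theta^2N/8}$, and hence
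\[
2^{-\Lambda}\le\E P_p(S_p)\le\exp\left(\tfrac98\theta^2N-\theta\,\E\Psi\right).
\]
Thus $\E\Psi/\ln2\le2\theta N+\Lambda/\theta=3\sqrt{\Lambda N}$.
\end{proof}

From now on, $X$ is uniform on all of $\F^\Omega$ and $Y$ is the corresponding channel output. For a space $A$ of functionals, let $h(A)$ be the dimension of its restriction to $\C$, and put
\[
g(A)=I(X_A;Y)=\dim A-H(X_A|Y).
\]
The function $h$ depends only on the code, and $g$ only on the channel. The former is submodular and the latter is supermodular:
\begin{align}
h(A+B)-h(A)&\le h(B)-h(A\cap B),\label{eq:sub}\\
g(A+B)-g(A)&=g(B)-g(A\cap B)+\delta(A,B),\label{eq:super}
\end{align}
where $\delta(A,B)=I(X_A;X_B|X_{A\cap B},Y)\ge0$. The next lemma compares their increments. A related connection between list size and conditional entropy appears in \cite{coskun}.

\begin{lm}\label{lm:local}
Let $T$ be $\Lambda$-admissible for $\C$, and let $b$ be a word of length $t$. For every space $A$ with $F_{<b}\subseteq A\subseteq F_{\le b}$,
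\[
h(F_{\le b})-h(A)\le g(F_{\le b})-g(A)+3\sqrt{\Lambda2^{m-t}} .
\]
\end{lm}

\begin{proof}
Write $F=F_{\le b}$. Let $\tilde X$ be the sum of a uniform codeword and an independent uniform vector of $F^\perp$, and let $\tilde Y$ be its channel output. Until the decoder has processed all of $F$, its metrics are sums over unions of cosets of $F^\perp$. They do not change when the output is flipped, by the symmetry of $W$, on the support of a vector of $F^\perp$. So the decoder run on $\tilde Y$ has $\tilde X_F$ in its list at this stage with probability at least $L2^{-\Lambda}$. A random element of the list equals $\tilde X_F$ with probability at least $2^{-\Lambda}$.

Condition on $\tilde X_{F_{<b}}$. Translations by vectors of $\C$ show that all its values are equivalent, so take the value zero. Then $(\xi_v^b(\tilde X))_v$ is uniform on a linear code of length $2^{m-t}$. The bits $\xi_v^{b'}(\tilde X)$ with $b'>b$ are uniform, mutually independent and independent of this word. Thus the word is observed through independent copies of a BMS channel, one for each $t$-cell. Lemma~\ref{lm:fano} gives
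\[
H(\tilde X_F|\tilde Y,\tilde X_A)\le H(\tilde X_F|\tilde Y,\tilde X_{F_{<b}})\le3\sqrt{\Lambda2^{m-t}}.
\]

The channel from $\tilde X_F$ to $\tilde Y$ is the same as the channel from $X_F$ to $Y$, and it is symmetric under translations of the input. Fixing the values on $A$ confines its input to a coset of $A^\perp/F^\perp$. By symmetry and concavity, the uniform input on this coset maximizes the mutual information, and the maximum is the same for all cosets. Hence
\[
I(\tilde X_F;\tilde Y|\tilde X_A)\le I(X_F;Y|X_A)=g(F)-g(A).
\]
Add the two bounds and use $H(\tilde X_F|\tilde X_A)=h(F)-h(A)$.
\end{proof}

The intermediate space $A$ allows one decoder to be charged only for the bits that the other has not yet revealed.

\begin{ex}
Let $W$ erase with probability $1/2$, let $\C$ be invariant under the exchange of $x_0$ and $x_1$, and let $T_0$ be $o(n)$-admissible. Let $A$ and $B$ be the spaces $F_{\le-}$ of the standard and of the exchanged tree. Then $A\cap B=F_{\le--}$ and $A+B=F_{\le+-}$. Up to $o(n)$, Lemma~\ref{lm:local} gives
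\[
h(A)\le\frac{8n}{64},\qquad h(B)-h(A\cap B)\le\frac{7n}{64},\qquad \dim\C-h(A+B)\le\frac{15n}{64}.
\]
By \eqref{eq:sub}, the rate is at most $15/32+o(1)$. The missing $n/32$ bits are exactly $\delta(A,B)$.
\end{ex}

For arbitrary trees, $A\cap B$ has no simple description. We therefore need a local lower bound on $\delta$ that tolerates unknown side information.

\begin{lm}\label{lm:triple}
Let $\eta_1,\eta_2,\eta_3$ be independent uniform bits, observed as $Y_1,Y_2,Y_3$ through independent copies of a BMS channel $V$. Let $O$ be conditionally independent of all these variables given $\eta_1+\eta_2+\eta_3$. Then
\[
I(\eta_1+\eta_2;\eta_2+\eta_3\,|\,Y_1,Y_2,Y_3,O)\ge\zeta(V)^8/512 .
\]
\end{lm}

\begin{proof}
Put $s_i=(-1)^{\eta_i}$ and $\beta_i=\E[s_i|Y_i]$ for $i\le3$, and $\beta_4=\E[s_1s_2s_3|O]$. The law of the four observations has density $\Theta=1+\beta_1\beta_2\beta_3\beta_4$ with respect to the product of their marginals. The posterior means of $s_1s_2$, $s_2s_3$ and $s_1s_3$ are
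\[
\frac{\beta_1\beta_2+\beta_3\beta_4}{\Theta},\qquad
\frac{\beta_2\beta_3+\beta_1\beta_4}{\Theta},\qquad
\frac{\beta_1\beta_3+\beta_2\beta_4}{\Theta}.
\]
So the posterior covariance of $s_1s_2$ and $s_2s_3$ is $\Gamma=(\tau_1+\tau_2)/\Theta^2$, where
\[
\tau_1=\beta_1\beta_3(1-\beta_2^2)(1-\beta_4^2),\qquad
\tau_2=\beta_2\beta_4(1-\beta_1^2)(1-\beta_3^2).
\]
Both terms vanish when $\Theta=0$. Let $\E_0$ denote expectation under the product law, and put $p=\E\beta_1^2$ and $q=1-p$. The law of $\beta_1$ is symmetric, and changing its sign negates $\tau_1$ and fixes $\tau_2$. Using $\Theta\le2$ and $|\beta_i|\ge\beta_i^2$, we get
\begin{align*}
\E|\Gamma|&\ge\tfrac12\E_0|\tau_1+\tau_2|=\tfrac12\E_0\max(|\tau_1|,|\tau_2|)\\
&\ge\tfrac14\left(p^2q\,\E(1-\beta_4^2)+pq^2\,\E\beta_4^2\right)\ge\tfrac14(pq)^2 .
\end{align*}
The $L_1$ distance between the joint law of two signs and the product of their marginals is the absolute value of their covariance. By the inequalities of Pinsker and Jensen, the mutual information is at least $(\E|\Gamma|)^2/2\ge(pq)^4/32$. Finally, $Z(V)=\E\sqrt{1-\beta_1^2}$ gives $Z(V)^2\le q\le Z(V)$, so $pq\ge\zeta(V)^2/2$.
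\end{proof}

\subsection{Proof of Theorem \ref{thm:rigid}}

Fix $\ell$ and write $N_\ell=N_\ell(T,T')$. Primes refer to $T'$. Order the halves of common cells identically in both trees, so that $\xi_v^a=\xi_v'^{\,a}$ when $v$ is common.

\emph{Interleaving the decoders.} Call a word \emph{internal} if it is a prefix of a word in $\U_\ell$, possibly empty or the whole word. Let $b_1,\dots,b_r$ be the non-internal words obtained by appending one letter to an internal word, in lexicographic order. Every word of length $m$ has exactly one $b_j$ as a prefix, and $a-$ is among the $b_j$ for every $a\in\U_\ell$. Put $F_0=0$ and $F_j=F_{\le b_j}$. Then $F_{j-1}=F_{<b_j}$, and $F_r$ contains all functionals. Consider the chain
\[
0\subseteq F_1\subseteq F_1+F_1'\subseteq F_2+F_1'\subseteq F_2+F_2'\subseteq\dots\subseteq F_r+F_r' .
\]
Each step passes from a space $A$ to $A+B$. Either $B=F_j$ and $A\supseteq F_{j-1}$, or $B=F_j'$ and $A\supseteq F_{j-1}'$. In both cases Lemma~\ref{lm:local} applies to $A\cap B\subseteq B$. Together with \eqref{eq:sub} and \eqref{eq:super}, it gives
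\[
h(A+B)-h(A)\le g(A+B)-g(A)-\delta(A,B)+3\sqrt{\Lambda2^{m-|b_j|}} .
\]
At the end of the chain, $h$ equals $\dim\C$ and $g$ equals $nI(W)$. Each $b_j$ is used twice, and each internal word gives at most two of the $b_j$. Summing over the steps, we obtain
\begin{equation}\label{eq:sum}
\sum_{\text{steps}}\delta(A,B)\le\eps n+12\sum_{t=0}^{\ell}M_t\sqrt{\Lambda2^{m-t}}
\le\eps n+K2^\ell J_\ell\sqrt{\Lambda2^{m-\ell}} .
\end{equation}
The last inequality uses Lemma~\ref{lm:pol}(iv) and $\frac23\sqrt2<1$.

\emph{Choosing disjoint triples.} Consider a break with halves $v_1,v_2$, which are common $\ell$-cells. They are not siblings in $T'$, since otherwise their union would be common. Let $v_3$ be the sibling of $v_2$ in $T'$. It need not be a cell of $T$. For different breaks the pairs $\{v_1,v_2\}$ are disjoint and the cells $v_3$ are distinct. So each triple $(v_1,v_2,v_3)$ meets at most three others, and we can select at least $N_\ell/4$ disjoint triples.

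\emph{The loss on one unpolarized channel.} Fix $a\in\U_\ell$ and consider the step with
\[
A=F_{\le a-}+F'_{<a},\qquad B=F'_{\le a-},\qquad D=A\cap B\supseteq F'_{<a}.
\]
For each $\ell$-cell $v$ of $T'$, let $\eta_v=\xi_v'^{\,a}(X)$, and let $Y_v$ consist of the channel outputs on $v$ and of $X_{F'_{<a}(v)}$. The pairs $(\eta_v,Y_v)$ are independent input-output pairs of $W^a$. Every $f\in D$ can be written uniquely as
\[
f=f_0+\sum_v\gamma_v\,\xi_v'^{\,a},\qquad f_0\in F'_{<a},\quad\gamma_v\in\F .
\]
We claim that $\gamma$ is constant on each triple. Since $f\in B$, \eqref{eq:half} for $T'$ gives $\gamma_{v_2}=\gamma_{v_3}$. Since $f\in A$ and $v_1,v_2$ are common, \eqref{eq:half} for $T$ shows that the part of $f$ supported on $v_1\cup v_2$ lies in
\[
F_{<a}(v_1)+F_{<a}(v_2)+\Span(\xi_{v_1}^a+\xi_{v_2}^a).
\]
This gives $\gamma_{v_1}=\gamma_{v_2}$, and proves the claim.

For the $i$-th selected triple, put $\alpha_i=\eta_{v_1}+\eta_{v_2}$ and $\alpha_i'=\eta_{v_2}+\eta_{v_3}$. These are functions of $X_A$ and of $X_B$, respectively. The chain rule gives
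\[
\delta(A,B)\ge I\big((\alpha_i)_i;(\alpha'_i)_i\,\big|\,X_D,Y\big)
\ge\sum_i I\big(\alpha_i;\alpha_i'\,\big|\,X_D,Y,(\alpha_j,\alpha_j')_{j<i}\big).
\]
By the claim, the conditioning in the $i$-th term consists of $Y_{v_1},Y_{v_2},Y_{v_3}$ and of a function of $\eta_{v_1}+\eta_{v_2}+\eta_{v_3}$ and the pairs $(\eta_v,Y_v)$ outside the triple. Lemma~\ref{lm:triple} bounds this term from below by $2^{-8\lambda_0}/512$. Hence $\delta(A,B)\ge cN_\ell$.

\emph{Adding up the losses.} By Lemma~\ref{lm:pol}(iii), there are at least $2^\ell J_\ell$ such steps. The left side of \eqref{eq:sum} is therefore at least $c2^\ell J_\ell N_\ell$, which proves \eqref{eq:main}. Since $2^\ell J_\ell\ge(3/2)^\ell J_0$, summing \eqref{eq:main} over $\ell$ shows that there are at most $K(\eps n+\sqrt{\Lambda n})$ breaks in total. Every cell that is not common contains a break, and cells of equal size are disjoint. This proves the second assertion. \qed

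\subsection{Proof of Theorem \ref{thm:price}}

We look for $\sigma\in\Aut(\C)$ with $N_\ell(T_0,\sigma T_0)\ge2^{m-\ell}/4$.

If $\pi$ is affine, its linear part fixes $E_1,\dots,E_\ell$ and moves $E_{\ell+1}$. Then all $2^{m-\ell-1}$ standard $(\ell+1)$-cells are breaks, and we take $\sigma=\pi$.

Suppose instead that $\C$ is translation-invariant. Since $J_\ell$ and $2^{m-\ell}$ decrease with $\ell$, we may assume that $\pi$ has the least level in $\Aut(\C)$. Then for any $\sigma\in\Aut(\C)$, a standard $(\ell+1)$-cell is a break exactly when it is not a cell of $\sigma T_0$. For $v\subseteq\Omega$, let $w(v)$ be the fraction of $\sigma\in\Aut(\C)$ for which $v$ is a cell of $\sigma T_0$. This function is invariant under $\Aut(\C)$. The translations are transitive on the standard $(\ell+1)$-cells, so $w$ takes a single value $w_0$ on these cells and on their images under $\pi$. One such image is not standard, and it overlaps a standard $(\ell+1)$-cell. No tree contains both sets, so $2w_0\le1$. On average over $\sigma$, at least half of the standard $(\ell+1)$-cells are thus breaks, and the required $\sigma$ exists.

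In both cases $T_0$ and $\sigma T_0$ are $\Lambda$-admissible. Let $\eps$ be the positive part of $I(W)-\dim\C/n$. Then \eqref{eq:main} gives
\[
\tfrac14\le K\left(\eps/J_\ell+\sqrt{\Lambda2^{\ell-m}}\right).
\]
If $2^{m-\ell}/\Lambda$ exceeds a sufficiently large constant, this implies $\eps\ge cJ_\ell$. \qed

\subsection{Proof of Corollary \ref{cor:iff}}

Clearly (c) implies (a), and Theorem~\ref{thm:rigid} shows that (a) implies (b). Assume (b), and order the halves of common cells identically in $T$ and $T'$. Let $\mathcal P_T$ be the polar code along $T$, defined by $\xi_\Omega^a=0$ whenever $Z(W^a)>n^{-2}$. Put $\C=\mathcal P_T\cap\mathcal P_{T'}$. Along either tree, every information bit of $\C$ has $Z(W^a)\le n^{-2}$, so the SC error probability is at most $1/n$.

To find the rate, use the metric $\dim(U+U')-\dim(U\cap U')$ on subspaces. Fix $\ell$, and define $\mathcal D_T$ by $\xi_v^a=0$ for all $\ell$-cells $v$ and all $a\in\{-,+\}^\ell$ with $I(W^a)<1/2$. Equivalently, $\xi_\Omega^{ab}=0$ for these $a$ and all $b$. The distance between $\mathcal P_T$ and $\mathcal D_T$ is the size of the symmetric difference of their information sets. By the polarization of each $W^a$, it equals
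\[
2^{m-\ell}\sum_a\min\big(I(W^a),1-I(W^a)\big)+o(n)\le2J_\ell n+o(n).
\]
The same holds for $T'$. The codes $\mathcal D_T$ and $\mathcal D_{T'}$ are direct sums over $\ell$-cells, with equal summands on the common cells, so their distance is $o(n)$. Hence $\mathcal P_T$ and $\mathcal P_{T'}$ are at distance at most $4J_\ell n+o(n)$ for every fixed $\ell$. Their distance is therefore $o(n)$, and the rate of $\C$ tends to $I(W)$. \qed

\section{Many automorphisms cost little more than one}

\subsection{Known symmetric constructions}

The designs in \cite{pillet,shabunov,ratecomp,nested} choose an information set that is a union of orbits under permutations of variables, and are aimed at short and moderate lengths. Our codes are of the same type. What is new is the choice of the blocks and the resulting bound on the rate.

Abbe, Sandon and Sprumont recently showed that tensor products of three Reed--Muller codes achieve the capacity of the binary symmetric channel in quasilinear time \cite{tensor}. Their decoder is not SC: it starts with an exhaustive search on a short component code. As in their construction, and in the iterated products of Elias \cite{elias}, each of our blocks reduces the noise enough to allow a longer next block. Theorem~\ref{thm:logstar} shows that under SC decoding no bounded number of blocks can work.

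\subsection{New symmetric subcodes of polar codes}

\begin{thm}[Many automorphisms at the price of one]\label{thm:constr}
Let $\ell\ge0$ and $d=m-\ell\ge K$, and put $s=d-\lceil32\log d\rceil$. There is a decreasing monomial code of length $n=2^m$ with the following properties.
\begin{enumerate}
\item[(i)] It is invariant under a BLTA group with $\ell$ blocks of size one followed by at most $1+\log^*d$ blocks of size at least two, the last of which has size $s$. In particular, it has an affine automorphism of level $\ell$.
\item[(ii)] Its SC error probability is at most $n2^{-2^{d/32}}$.
\item[(iii)] Its rate is at least $I(W)-KJ_\ell$.
\item[(iv)] It has at least $2^{s(s-1)/2}$ affine automorphisms whose SC decoders correct pairwise different sets of erasure patterns.
\end{enumerate}
\end{thm}

For $d\ge64\log m$, the bound in (ii) is at most $2^{m-m^2}$. In this range, Theorem~\ref{thm:price} is therefore tight up to the constant. The two theorems also determine how many different decoders the affine automorphisms can provide.

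\begin{cor}[Trade-off between symmetry and rate]\label{cor:count}
For $\eps>0$, let $\ell(\eps)$ be the least $\ell$ with $J_\ell\le\eps$, and put $d=m-\ell(\eps)$. Assume $m\ge K$ and $d\ge65\log m$.
\begin{enumerate}
\item[(a)] If a linear code of length $2^m$ has rate at least $I(W)-\eps$ and $T_0$ is $2^d$-admissible for it, then its affine automorphisms give at most $2^{d^2/2+Kd}$ different decoding trees.
\item[(b)] Some decreasing monomial code of rate at least $I(W)-\eps$ and SC error probability at most $1/n$ has at least $2^{d^2/2-Kd\log d}$ affine automorphisms whose SC decoders correct pairwise different sets of erasure patterns.
\end{enumerate}
\end{cor}

If $W$ has scaling exponent $\mu$ and $\eps=n^{-\gamma}$ with $0<\gamma<1/\mu$, both bounds are $2^{((1-\gamma\mu)^2/2+o(1))m^2}$. For fixed $\eps$ they are $2^{(1/2+o(1))m^2}$, the same leading exponent as for the whole affine group.

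\begin{thm}[The least number of blocks]\label{thm:logstar}
Fix $0<R<I(W)$. There is a constant $K_R$, depending only on $R$ and $W$, such that the following holds.
\begin{enumerate}
\item[(a)] Let the variables be split into $l$ consecutive blocks, and let a linear code of rate at least $R$ be invariant under the permutations of variables within blocks. If $T_0$ is $\Lambda$-admissible for it, then $l\ge\log^*(n/\Lambda)-K_R$.
\item[(b)] For all large $n$, there are decreasing monomial codes of rate at least $R$, with vanishing SC error probability, that are invariant under a BLTA group with at most $\log^*n+K_R$ blocks.
\end{enumerate}
\end{thm}

\subsection{Proof of Theorem \ref{thm:constr}}

\emph{The code.} We may assume $d>1024$. Starting from $d$, iterate $x\mapsto\lceil32\log x\rceil$ until the value is at most $1024$. List the values in increasing order as $d_1<\dots<d_k=d$. Then $320<d_1\le1024$. The map sends $1024u$ to at most $1024\log u$ when $u\ge2$, and to less than $1024$ when $1<u<2$. Hence $k\le1+\log^*d$. Put $d_0=0$ and $d_{k+1}=2^{d/32}$. Then
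\begin{equation}\label{eq:growth}
2d_i\le d_{i+1}\le2^{d_i/32}\qquad(1\le i\le k).
\end{equation}
After $\ell$ blocks of size one, take blocks numbered $1,\dots,k$ of sizes $s_i=d_i-d_{i-1}\ge d_i/2$. The last size is $s_k=s$.

For a word $a$, let $a^*$ be obtained by moving the minus signs of each block to the front of that block. Write $\kappa(a)=-\log Z(W^a)$ and define
\[
\I=\{a\in\{-,+\}^m:\kappa(a^*)\ge d_{k+1}\}.
\]
This set is invariant under permutations within blocks. An upgrade of $a$ either leaves $a^*$ unchanged or upgrades it, so the code is decreasing. This proves (i). Since $a$ is obtained from $a^*$ by upgrades, $Z(W^a)\le2^{-d_{k+1}}$ for $a\in\I$, which proves (ii).

\emph{The rate.} Fix $a\in\{-,+\}^\ell$. Let $\phi(a)$ be the probability that $ab\notin\I$ for a uniform $b\in\{-,+\}^d$. We claim that
\begin{equation}\label{eq:phi}
\phi(a)\le2^{22}\kappa(a)^{-2}.
\end{equation}
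By \eqref{eq:Z}, appending a plus doubles $\kappa$, while appending a minus lowers it by an amount between zero and one. If $\kappa(a)\ge2d_{k+1}$, then $\phi(a)=0$, because $d\le d_{k+1}$. If $\kappa(a)<2d_1\le2^{11}$, the claim is trivial. So let $2d_i\le\kappa(a)<2d_{i+1}$ with $1\le i\le k$.

Suppose that each block $j\ge i$ contains at least $s_j/4$ plus signs, and follow $\kappa$ along $(ab)^*$. At the start of block $i$ it is at least $2d_i-d_{i-1}\ge s_i+1$. If it is at least $s_j+1$ at the start of a block $j\ge i$, then it is at least one after the minus signs of this block. By \eqref{eq:growth}, at the end of the block it is at least
\[
2^{s_j/4}\ge2^{d_j/8}\ge d_{j+1}^4\ge d_{j+1}+1 .
\]
By induction on $j$, we conclude that $ab\in\I$. By Hoeffding's inequality, block $j$ has fewer than $s_j/4$ plus signs with probability at most $e^{-s_j/8}\le2^{-d_j/16}\le d_{j+1}^{-2}$. Therefore
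\[
\phi(a)\le\sum_{j=i}^kd_{j+1}^{-2}\le\tfrac43d_{i+1}^{-2}\le6\kappa(a)^{-2},
\]
which proves \eqref{eq:phi}.

The gap to capacity is the average over $a$ of
\[
I(W^a)-1+\phi(a)\le\min\big(I(W^a),\phi(a)\big).
\]
Write $\lambda=\lambda(W^a)=\kappa(a)-\log(1-Z(W^a)^2)$. If $\kappa(a)\ge\lambda/2$, then $\phi(a)\le2^{24}\lambda^{-2}$. Otherwise $I(W^a)\le1-Z(W^a)^2\le2^{-\lambda/2}\le K\lambda^{-2}$. Lemma~\ref{lm:pol}(ii) now gives (iii).

\emph{The decoders are different.} Take $a\in\U_\ell$, so that $c\le\kappa(a)\le\lambda_0$. Append $d_{k-1}$ plus signs to get a word $\omega$ of length $m-s$, with $cd^{32}\le\kappa(\omega)\le2\lambda_0d^{32}$. For sufficiently large $d$,
\[
2\kappa(\omega)<2^{d/32}\le2^{s-1}(\kappa(\omega)-1).
\]
So $\omega b$ belongs to $\I$ if $b$ has one minus sign, and does not if $b$ has $s-1$ of them. Hence there is $1\le r\le s-2$ such that $\omega b\in\I$ exactly when $b$ has at most $r$ minus signs.

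Suppose that the coordinates in $S\subseteq\Omega$ are erased. In the SC recursion, a minus step gives an erasure if either input is erased, and a plus step if both are. Thus the bit indexed by a word is erased exactly when the condition $x\in S$ becomes true after we eliminate $x_0,x_1,\dots$ in turn, using $\exists$ for a minus and $\forall$ for a plus. Let $\mathcal E$ be the family of correctable sets $S$, that is, those for which no bit of $\I$ is erased. For an automorphism $\pi$, the decoder along $\pi T_0$ corrects the family $\pi\mathcal E$.

Let $j,j+1,j+2$ be positions in the last block. Let $Q$ consist of the minus positions of $\omega$ and of $r-1$ positions of the last block other than these three. Put
\[
S=\{x:\ x_i=0\text{ for }i\in Q,\ \ x_j=x_{j+1}x_{j+2}\},
\]
and let $S'$ be its image under the exchange of $x_j$ and $x_{j+1}$. The word with minus signs exactly on $Q\cup\{j\}$ lies in $\I$ and is erased under $S$. So $S\notin\mathcal E$.

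In $S'$ the equation is $x_{j+1}=x_jx_{j+2}$. It has no solution $x_j$ when $(x_{j+1},x_{j+2})=(1,0)$, and it holds for both values of $x_j$ only when $(x_{j+1},x_{j+2})=(0,0)$. Hence a word erased under $S'$ has minus signs on all of $Q$ and on at least two of the three positions. It can be upgraded to a word $\omega b$ in which $b$ has more than $r$ minus signs, so it is not in $\I$. Thus $S'\in\mathcal E$, and the exchange of $x_j$ and $x_{j+1}$ does not preserve $\mathcal E$.

Let $GL(s,2)$ act on the last block. The stabilizer of $\mathcal E$ contains the triangular subgroup, which fixes $T_0$. Every subgroup of $GL(s,2)$ containing the triangular one is generated by it and by a set of adjacent transpositions \cite[Ch.~IV, \S2]{bourbaki}. We have excluded all of these except the last, so the stabilizer is at most three times as large as the triangular subgroup. The orbit of $\mathcal E$ thus has size at least $\frac13\prod_{i=1}^s(2^i-1)$, which is at least $2^{s(s-1)/2}$ for $s\ge4$. This proves (iv). \qed

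\subsection{Proof of Corollary \ref{cor:count}}

Consider an affine automorphism of level $j<\ell(\eps)$. By Theorem~\ref{thm:price} and Lemma~\ref{lm:pol}(i), either $2^{m-j}<K2^d$ or
\[
cJ_j\le\eps<J_{\ell(\eps)-1}\le\rho^{\ell(\eps)-1-j}J_j .
\]
In both cases $j\ge\ell(\eps)-K$. Hence the linear parts of all affine automorphisms fix $E_i$ for $i\le\ell(\eps)-K$. The tree $\pi T_0$ is then determined by a complete flag in a fixed quotient space of dimension at most $d+K$. A space of dimension $t$ has $\prod_{i=1}^t(2^i-1)\le2^{t(t+1)/2}$ complete flags, which proves (a).

For (b), apply Theorem~\ref{thm:constr} with $\ell=\ell(\eps)+t_0$. By Lemma~\ref{lm:pol}(i), a constant $t_0$ makes the gap at most $\eps$. For large $m$ we have $d-t_0\ge64\log m$, so the error probability is at most $1/n$. \qed

\subsection{Proof of Theorem \ref{thm:logstar}}

Part (b) is Theorem~\ref{thm:constr} with a fixed $\ell$ such that $KJ_\ell\le I(W)-R$. We prove (a). For a word $b$, put
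\[
R_b=2^{|b|-m}\big(h(F_{\le b})-h(F_{<b})\big)\in[0,1].
\]
The average of $R_b$ over the words of any given length is the rate of the code. Lemma~\ref{lm:local} with $A=F_{<b}$ gives
\begin{equation}\label{eq:Rb}
R_b\le I(W^b)+3\sqrt{\Lambda2^{|b|-m}} .
\end{equation}

We first show that moving a minus sign earlier within its block cannot decrease $R_b$. A similar use of symmetry appears in \cite{abbeye}. Let $b=u{+}{-}w$ and $b'=u{-}{+}w$, where the two displayed positions are in one block. The exchange of the corresponding variables preserves $h$ and acts on the functionals by exchanging the two letters. It sends $\xi_v^{b'}$ to $\xi_v^b$. It also sends $F_{<b'}$ into $F_{<b}$, since a word below $b'$ either has a prefix below $u$, or starts with $u{-}{-}$, or equals $u{-}{+}w'$ with $w'<w$. By \eqref{eq:sub}, $R_b\le R_{b'}$.

Choose an integer $K_2\ge-16\log Z(W)$ such that all $t\ge K_2$ satisfy
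\[
e^{-t/8}\le R/2,\qquad 2^t\exp(-2^{t/8})\le R/4 .
\]
Suppose that some block is preceded by $\nu$ variables and has size at least $t=K_22^\nu$. Among the words of length $\nu+t$, a fraction at most $e^{-t/8}$ has fewer than $t/4$ minus signs in the last $t$ positions. So one of the remaining words has $R_b\ge R/2$. Moving its minus signs earlier, we may assume that $b$ consists of a word $u$ of length $\nu$, then at least $t/4$ minus signs, and then only plus signs.

By \eqref{eq:Z}, $Z(W^u)^2\ge Z(W)^{2^{\nu+1}}\ge2^{-t/8}$. A minus step replaces $1-Z^2$ by at most its square, and a plus step at most doubles it. Therefore
\[
I(W^b)\le1-Z(W^b)^2\le2^t\big(1-2^{-t/8}\big)^{2^{t/4}}\le2^t\exp(-2^{t/8})\le R/4 .
\]
Now \eqref{eq:Rb} gives $n/\Lambda\le144R^{-2}2^{\nu+t}$.

Put $M=\log(n/\Lambda)$, which we may assume positive. We have shown that, for a constant $K_3\ge1$ depending only on $R$ and $W$, every block preceded by $\nu$ variables either ends within the first $K_32^\nu$ variables or forces $M\le K_32^\nu$. Let $\nu_i$ be the minimum of $M$ and the total size of the first $i$ blocks. Then $\nu_0=0$, $\nu_l=M$, and $\nu_{i+1}\le K_32^{\nu_i}$. Choose $K_4>0$ with $2^{K_4}\ge K_3+K_4$. Then $\nu_{i+1}+K_4\le2^{\nu_i+K_4}$, so $\log^*M\le l+\log^*K_4$. This proves (a). \qed

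\section{Conclusion}

Near capacity, SC list decoding with subexponentially many paths ties a linear code to essentially one decoding tree. An affine automorphism that changes this tree at level $\ell$ costs a rate $\Theta(J_\ell)$, provided that $m-\ell\ge64\log m$ and the number of paths is at most $2^{c2^{m-\ell}}$. For a gap of the same order, almost all later variables can be placed in a single diagonal block. So in this regime the cost of affine symmetry is set, up to a constant factor, by the first level that it affects.

Two questions remain. We have not determined how much a small ensemble of these automorphisms lowers the error probability on $W$. Also, Theorem~\ref{thm:rigid} charges a permutation only for its breaks, and finding the order of the rate loss for every non-affine permutation would require an account of the changes above them.

\end{document}
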